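# A SHORT PROOF OF THE LEVITIN–POLYAK THEOREM ON THE CONVERGENCE OF MINIMIZING SEQUENCES

Claude

*Autonomous unpublished manuscript*

*MATHEMATICS*

**Abstract.** Let a real-valued, lower semicontinuous, uniformly quasiconvex functional on a Banach space be bounded below on a nonempty closed convex set. We show directly that every generalized minimizing sequence is a Cauchy sequence and converges to the unique minimum point. The proof uses only Baire's theorem and the defining midpoint inequality. It needs neither the weak topology nor the reflexivity and boundedness hypotheses of Levitin and Polyak. Two supplements treat functionals that take the value $+\infty$, and uniformly convex regularization of quasiconvex problems on bounded sets.

**1°.** Throughout, $E$ is a Banach space and $Q\subset E$ is nonempty, closed and convex. Functionals are defined on all of $E$ and, except in 2°, are real-valued. Write $\rho(x,Q)$ for the distance from $x$ to $Q$, and put $f^*=\inf_Q f$. As in ($^1$), points $x^n\in E$ form a **generalized minimizing sequence** (g.m.s.) when

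$$\rho(x^n,Q)\to0,\qquad f(x^n)\to f^*.$$

The functional $f$ is **uniformly quasiconvex** if for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that

$$f\left(\frac{x+y}{2}\right)\le\max\{f(x),f(y)\}-\delta(\varepsilon)\qquad\text{whenever }\|x-y\|\ge\varepsilon. \tag{1}$$

This class goes back to Polyak ($^2$); see also ($^3$). For a minimizing sequence lying in $Q$ there is a classical argument: two distant points with values close to $f^*$ would have a midpoint with value below $f^*$. For a g.m.s. this gives no contradiction, because the midpoint may lie outside $Q$. We remove the difficulty by minimizing over open balls instead of points. An open ball that meets $Q$ still meets it after a small displacement.

The main result of Levitin and Polyak (($^1$), Theorem 1) is the following statement under two further hypotheses: $E$ is reflexive, and either $Q$ or every set $\{f\le\lambda\}$ is bounded.

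**Theorem 1.** *Suppose that $f:E\to\mathbb R$ is lower semicontinuous and uniformly quasiconvex, and that $f^*>-\infty$. Then $f$ has exactly one minimum point on $Q$, and every g.m.s. converges to it in norm.*

**Proof.** Put

$$\mu=\inf\Big\{\sup_V f:\ V\text{ is an open ball that meets }Q\Big\}.$$

Clearly $\mu\ge f^*$. Also $\mu<\infty$. Indeed, by Baire's theorem one of the closed sets $\{f\le k\}$, $k=1,2,\dots$, contains an open ball $W$. For a suitable $z\in E$ the ball $(W+z)/2$ meets $Q$, and on it $f\le\max\{k,f(z)\}$.

Fix $\varepsilon>0$ and write $\delta=\delta(\varepsilon)$. Choose an open ball $V$ that meets $Q$ and has $\sup_V f<\mu+\delta$. Passing to a smaller ball, we may assume that $V$ has center $q\in Q$ and radius $r\le\varepsilon$. We claim that

$$\rho(x,Q)<r,\quad f(x)<f^*+\delta\qquad\Longrightarrow\qquad\|x-q\|<2\varepsilon. \tag{2}$$

Take $p\in Q$ with $\|x-p\|<r$. The ball $V'=(V+x)/2$ meets $Q$, since it contains $(q+p)/2$. If $\|x-q\|\ge2\varepsilon$, then every point of $V$ is at distance at least $\varepsilon$ from $x$, and (1) gives the contradiction

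$$\mu\le\sup_{V'}f\le\max\Big\{\sup_V f,\ f(x)\Big\}-\delta<\mu .$$

By (2), every g.m.s. is a Cauchy sequence. Its limit lies in the closed set $Q$ and, by lower semicontinuity, is a minimum point. At least one g.m.s. exists, by the definition of $f^*$. Finally, (2) puts any two minimum points within $4\varepsilon$ of each other for every $\varepsilon$, so they coincide. ∎

**Remark 1.** Uniform quasiconvexity is also written with $\delta(\|x-y\|)$ in place of $\delta(\varepsilon)$, for all $x\ne y$. For lower semicontinuous $f$ this is the same condition, even if the positive function $\delta$ is not monotone. Under either definition the sets $\{f\le\lambda\}$ are closed and contain midpoints, so they are convex. To obtain (1), apply the other inequality to the subsegment of $[x,y]$ of length $\varepsilon$ with the same midpoint.

**Remark 2.** No proof of the theorem is printed in ($^1$). The shortest other proof I know follows the scheme used there for Theorem 5:

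a) each of the two boundedness hypotheses makes a g.m.s. bounded;

b) reflexivity supplies a weakly convergent subsequence;

c) convexity of the level sets and Mazur's theorem make $f$ and $\rho(\cdot,Q)$ weakly lower semicontinuous, so the weak limit $x^*$ is a minimum point;

d) weak lower semicontinuity along the midpoints $(x^n+x^*)/2$, together with (1), gives norm convergence of the subsequence;

e) uniqueness extends the convergence to the whole sequence.

Weak compactness also underlies the recent existence proofs for strongly quasiconvex functions in (($^4$), Theorem 5.1) and (($^5$), Corollary 3.10).

In the proof above, the single estimate (2) gives existence, uniqueness and convergence together. It involves no subsequences, no separation theorem and no compactness. For continuous $f$ even Baire's theorem is unnecessary, since $\mu<\infty$ is then evident.

The Baire step is borrowed from the usual proof that a finite lower semicontinuous convex functional is continuous; for category arguments with quasiconvex functions see ($^6$). Stability of convex problems under perturbation of the constraints in general Banach spaces is studied in ($^7$). The step I have not met elsewhere is the use of $\mu$ in place of $f^*$ in the midpoint argument.

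**Remark 3.** Omitting the boundedness hypotheses admits new cases, such as $E=\mathbb R$, $f(x)=x$, $Q=[0,\infty)$. Omitting reflexivity is a saving in the proof only. A functional as in Theorem 1 is bounded on some ball, so (1) bounds the height of the $\varepsilon$-separated dyadic trees in that ball. By James's criterion $E$ is then superreflexive (see ($^3$) for these notions).

**2°.** The proof of the main theorem is now complete. In optimal control, however, an integral cost may equal $+\infty$ for some controls, and then $\mu$ may be infinite. This case can also be handled without the weak topology, by approaching $f^*$ from below.

**Theorem 2.** *The conclusion of Theorem 1 holds for every lower semicontinuous $f:E\to(-\infty,+\infty]$ that satisfies (1) and has finite $f^*$.*

**Proof.** Let $C$ be a closed convex set on which $f$ is bounded below and for which $\inf_{Q\cap C}f=f^*$. The sets $C_r=\{x\in C:\rho(x,Q)<r\}$ are convex. Put

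$$m=\sup_{r>0}\ \inf_{C_r}f,\qquad\text{so that}\quad-\infty<m\le f^*.$$

Given $\varepsilon>0$, choose $r$ with $\inf_{C_r}f>m-\delta(\varepsilon)/2$. By (1), any two points of $C_r$ at which $f<m+\delta(\varepsilon)/2$ are less than $\varepsilon$ apart. Hence every sequence such that

$$y^n\in C,\qquad\rho(y^n,Q)\to0,\qquad\limsup f(y^n)\le m \tag{3}$$

converges to a point of $Q$ at which $f\le m$. Such sequences exist by the definition of $m$. Thus $m=f^*$, and each of them converges to a minimum point.

The choice $C=Q$ gives a minimum point $x^*$, which is unique by (1). Now take for $C$ a closed ball of positive radius about $x^*$ on which $f$ is bounded below; lower semicontinuity provides one. Given a g.m.s. $x^n$, let $y^n$ be the point of $[x^*,x^n]\cap C$ farthest from $x^*$. By the convexity of $Q$ and of the level sets (Remark 1),

$$\rho(y^n,Q)\le\rho(x^n,Q),\qquad f(y^n)\le\max\{f^*,f(x^n)\}.$$

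So (3) holds and $y^n\to x^*$. Once $y^n$ is interior to $C$, it equals $x^n$. ∎

Retraction to a ball on which $f$ is bounded below is a familiar device; compare (($^4$), Theorem 4.2).

As an illustration, consider controls $u\in L_2(0,T;\mathbb R^s)$ and the cost

$$f(u)=\int_0^T\big(|u(t)|^2+\varphi(x(t),u(t),t)\big)\,dt,\qquad \frac{dx}{dt}=A(t)x+B(t)u,\quad x(0)=x^0.$$

Assume that $A$ and $B$ are continuous matrices, and that $\varphi\ge0$ is continuous and is convex in $(x,u)$. No growth condition is imposed on $\varphi$.

The map from controls to trajectories is affine and is continuous into the uniform norm. Fatou's lemma, applied along almost everywhere convergent subsequences, shows that $f$ is lower semicontinuous. The parallelogram identity gives (1) with $\delta(\varepsilon)=\varepsilon^2/4$. Therefore, if the closed convex set $Q$ contains a control of finite cost, every g.m.s. converges in $L_2$ to the optimal control.

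**3°.** When $f$ is only quasiconvex, that is, has convex level sets, Levitin and Polyak obtain a convergent minimizing sequence by Tikhonov regularization (($^1$), Theorem 5, for reflexive $E$ and a continuous regularizer). The weak topology can be avoided here too. Call $g$ **uniformly convex** if for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that

$$g\left(\frac{x+y}{2}\right)\le\frac{g(x)+g(y)}{2}-\delta(\varepsilon)\qquad\text{whenever }\|x-y\|\ge\varepsilon. \tag{4}$$

**Theorem 3.** *Suppose that $Q$ is bounded and that $f,g:E\to\mathbb R$ are lower semicontinuous, with $f$ quasiconvex and $g\ge0$ uniformly convex. Then $f+ag$ attains its minimum on $Q$ for each $a>0$. If $a_n\to+0$ and $x^n$ is any minimum point of $f+a_ng$ on $Q$, then $f(x^n)\to f^*$. Moreover, $x^n$ converges in norm to the unique point that minimizes $g$ among the minimum points of $f$ on $Q$.*

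**Proof.** In steps a) and b) we assume that $f$ is bounded below on $Q$. Step c) shows that this is always so.

a) Let $y^k\in Q$ be a minimizing sequence for $h=f+ag$. The numbers $f(y^k)$ and $g(y^k)$ are bounded, so after passing to a subsequence both converge. If $\|y^k-y^l\|\ge\varepsilon$, evaluating $h$ at the midpoint gives

$$\inf_Q h\le\max\{f(y^k),f(y^l)\}+a\,\frac{g(y^k)+g(y^l)}2-a\delta(\varepsilon).$$

The right side tends to $\inf_Qh-a\delta(\varepsilon)$ as $k,l\to\infty$. Hence $y^k$ is a Cauchy sequence, and its limit minimizes $h$ on $Q$.

b) Take two indices, labeled so that $f(x^k)\le f(x^n)$, and let $z=(x^n+x^k)/2$. Then $f(z)\le f(x^n)$, so the minimality of $x^n$ forces $g(z)\ge g(x^n)$. By (4),

$$\|x^n-x^k\|\ge\varepsilon\quad\Longrightarrow\quad|g(x^n)-g(x^k)|\ge2\delta(\varepsilon). \tag{5}$$

Adding the inequalities that express the minimality of $x^n$ and $x^k$ gives

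$$(a_n-a_k)\big(g(x^n)-g(x^k)\big)\le0,$$

a well-known monotonicity property (see ($^8$), Lemma 2.1). Since $a_k\to+0$, it follows that $g(x^k)\to G=\sup_ng(x^n)$. Also $f(x^n)\le f(y)+a_ng(y)$ for every $y\in Q$, so $f(x^n)\to f^*$. If $G<\infty$, then by (5) the sequence $x^n$ converges, and its limit $x^*$ minimizes $f$ on $Q$.

c) By Baire's theorem $g$ is bounded on a ball, say with center $w$. For small $t>0$ the uniformly convex functional $g(w+tx)$ is therefore bounded on $Q$. Apply a) and b) to $\arctan f(x)$ and $g(w+tx)$, both of which are bounded on $Q$. It follows that $\arctan f$, and hence $f$, attains its minimum on $Q$. In particular, a) and b) apply to $f$ and $g$ themselves.

For any minimum point $\tilde x$ of $f$ on $Q$, the minimality of $x^n$ gives $g(x^n)\le g(\tilde x)$, as in ($^1$). Thus $G<\infty$, $x^n\to x^*$ and $g(x^*)\le g(\tilde x)$. The minimum points of $f$ form a convex set, so by (4) only one of them can minimize $g$. ∎

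**Remark.** The proof in ($^1$) begins by asserting that $f+ag$ is strictly quasiconvex and so has a unique minimum point. This can fail. For $Q=[0,1]$, $f(x)=-x^3$, $g(x)=x^2$ and $a=1$, both endpoints are minimum points. (A cubic example of this kind is due to Lara; see ($^9$), Section 2.) The theorem itself is unaffected, since the proof above covers every choice of the points $x^n$.

## CITED LITERATURE

[1] E. S. Levitin, B. T. Polyak, *Dokl. Akad. Nauk SSSR*, **168**, No. 5 (1966).

[2] B. T. Polyak, *Dokl. Akad. Nauk SSSR*, **166**, No. 2, 287 (1966).

[3] G. Grelier, M. Raja, *On uniformly convex functions*, arXiv:2102.03086 (2021).

[4] N. M. Nam, J. Sharkansky, *On strong quasiconvexity of functions in infinite dimensions*, arXiv:2409.17450 (2024).

[5] L. M. Després, N. Pischke, *On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces*, arXiv:2606.27563 (2026).

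[6] P. J. Rabier, *Points of continuity of quasiconvex functions on topological vector spaces*, arXiv:1206.5775 (2012).

[7] G. Beer, R. Lucchetti, *Math. Oper. Res.*, **17**, No. 3, 715 (1992).

[8] M. Fornasier, J. Klemenc, A. Scagliotti, *Trade-off invariance principle for minimizers of regularized functionals*, arXiv:2411.11639 (2024).

[9] S.-M. Grad, F. Lara, R. T. Marcavillaca, *Strongly quasiconvex functions: what we know (so far)*, arXiv:2410.23055 (2024).
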